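# A Modified Newton Method that Reaches a Positive-Definite Hessian on Problems with a Compact Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for nonconvex minimization are normally shown to reach a point where the gradient is small and the least eigenvalue of the Hessian exceeds a small *negative* number. We show that this number can be made *positive* if the objective is twice continuously differentiable and its initial level set is compact.

The method is a deterministic linesearch method with one partial Cholesky factorization per step. For every $\epsilon>0$ it stops at a point with gradient norm at most $\epsilon$ and a positive-definite Hessian, even if all stationary points are degenerate. For small $\epsilon$ the least eigenvalue exceeds $\epsilon/(16D)$, where $D$ bounds the radius of the level set and the steplength. If the Hessian is also Lipschitz continuous, $O(\epsilon^{-3})$ evaluations suffice, independently of the dimension. The eigenvalue bound is of optimal order. When the dimension is unrestricted, so is the evaluation bound, even among randomized methods.

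**Keywords:** Unconstrained minimization, modified Newton method, Cholesky factorization, degenerate saddle point, evaluation complexity

## 1. Introduction

We consider the problem

$$\underset{x\in\Re^n}{\text{minimize}}\quad f(x),$$

where $f$ has continuous second derivatives and the level set of the starting point is compact. Under these assumptions, Forsgren, Gill and Murray [FGM89, Theorem 7.1] prove that every limit point $\bar x$ of their modified Newton method satisfies

$$\nabla f(\bar x)=0\quad\text{and}\quad\lambda_{\min}(\nabla^2f(\bar x))\ge-\beta .$$

Their $\beta$ is positive, proportional to $n$, and controlled by a pivot tolerance.

Limit points with $\beta=0$ are obtained by McCormick [McC77], Moré and Sorensen [MS79] and Forsgren, Gill and Murray [FGM95]. Later work bounds the effort needed to find a point with

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\beta. \tag{1.1}$$

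For a Lipschitz-continuous Hessian, $O(\epsilon^{-3/2}+\beta^{-3})$ iterations suffice; see Nesterov and Polyak [NP06] and Cartis, Gould and Toint [CGT12]. Related guarantees are given by Royer and Wright [RW18] for a linesearch method and by He and Zhang [HZ26] for proximal Newton methods. Guan and So [GS26] treat a relaxation of (1.1) that needs only a Lipschitz-continuous gradient, and Anandkumar and Ge [AG16] add a third-order condition. These finite guarantees require a positive curvature tolerance, and the bounds become infinite as it tends to zero.

Keeping the assumptions of [FGM89], we prove the following results.

1. For every $\epsilon>0$, a point with $\|\nabla f(x)\|\le\epsilon$ and a positive-definite Hessian is found in finitely many steps. For small $\epsilon$, its least eigenvalue exceeds $\epsilon/(16D)$, with $D$ as in Section 2.3. If the Hessian is also Hölder continuous with exponent $\nu$, the cost is $O(\epsilon^{-1-2/\nu})$ evaluations, independently of $n$ (Theorem 7.1).
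2. Repeating the computation gives a sequence whose limit points satisfy the second-order necessary conditions exactly and are, in addition, limits of points with a positive-definite Hessian (Theorem 7.2). This excludes certain saddle points at which the necessary conditions hold to arbitrarily high order.
3. On Hölder classes with a bounded level set and unrestricted dimension, no deterministic or randomized method improves the exponent $1+2/\nu$ (Theorem 8.1).

The existence of nearly stationary points with a positive-definite Hessian follows from classical arguments. One may touch the graph of $f$ from below by a paraboloid, as is done for viscosity solutions (see Crandall, Ishii and Lions [CIL92]). Alternatively, Sard's theorem shows that almost every linear perturbation of $f$ has only nondegenerate stationary points (see Guillemin and Pollack [GP74]). A standard method could thus be applied to a randomly perturbed problem, but this argument bounds neither the eigenvalue nor the work. Our method is an algorithmic form of the first argument. To our knowledge, the evaluation bound and its optimality are new.

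## 2. Basics

### 2.1. Assumptions

Unless otherwise stated, we assume:

**A1.** $f$ has continuous second derivatives on $\Re^n$.

**A2.** The set $S=\{x:f(x)\le f(x_0)\}$ is compact, where $x_0$ is the starting point.

### 2.2. Preassigned parameters

The method has two parameters.

- $\epsilon>0$ is the tolerance on the gradient.
- $\rho>0$ is the largest permitted length of a step.

### 2.3. Terminology

Norms are Euclidean or induced by the Euclidean norm. An *evaluation* is the computation of $f$ at one point, possibly with its gradient and Hessian. Arithmetic is exact.

Three constants appear in the analysis, and none is known to the method. Let $D\ge\rho$ be such that $\|x-x_0\|<D$ for all $x\in S$. Let $\Delta\ge f(x_0)-\min f$. Finally, let

$$\tau=\min\{f(x)-f(x_0): D\le\|x-x_0\|\le2D\}. \tag{2.1}$$

The set in (2.1) is compact and does not meet $S$, so $\tau>0$.

We say that the Hessian is $(L,\nu)$-*Hölder* on a set, where $0<\nu\le1$, if $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\nu$ on that set.

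## 3. Preliminary Discussion

Three examples show what can be expected. In the first two, $n\ge2$. They use the fact that, at $x\ne0$, the Hessian of a function $\theta(\|x\|)$ has the eigenvalue $\theta'(\|x\|)/\|x\|$.

**Example 3.1.** The function $(1+\|x\|^2)^{-1}$ is bounded below and has a Lipschitz-continuous Hessian, but its Hessian is nowhere positive semidefinite. Hence A2 cannot be replaced by the usual assumption that $f$ is bounded below.

**Example 3.2.** Let $f(x)=\max\{\|x\|-r,0\}^3$ and $x_0=0$, so that $S$ is the ball of radius $r>0$. Then $\lambda_{\min}(\nabla^2f(x))\le\|\nabla f(x)\|/r$ for every $x$. An eigenvalue of order $\epsilon/D$ is therefore the most that can be guaranteed. The Hessian also vanishes on $S$, so a method that seeks a positive-definite Hessian must be allowed to increase $f$.

**Example 3.3.** Let $f(s,t)=s^2-t^4+t^6$. On the line $t=0$, the derivatives of $f$ up to order three agree with those of $s^2$. The method of [FGM89], started on this line, stays on it and converges to the saddle point at the origin. However, $\partial^2f/\partial t^2\le0$ near the origin, so points with a positive-definite Hessian cannot accumulate there. The same holds for $s^2-t^{2j}+t^{2j+2}$ with any $j\ge2$.

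Given an *anchor* $a\in S$ and a radius $R\ge\rho$, we define

$$\sigma=\frac{\epsilon}{4R}\quad\text{and}\quad F(y)=f(y)-\sigma\|y-a\|^2. \tag{3.1}$$

The method reduces $F$, whose quadratic term has the opposite sign to a proximal term. At a point $y$ with $\|y-a\|\le R$, write

$$g=\nabla f(y),\quad H=\nabla^2f(y),\quad q=g-2\sigma(y-a),\quad B=H-\sigma I .$$

Then

$$\nabla F(y)=q,\qquad\nabla^2F(y)=B-\sigma I,\qquad\|g-q\|\le\epsilon/2. \tag{3.2}$$

## 4. The Cholesky Factorization

The Cholesky algorithm is applied to $B$ and stopped at the first pivot that is not positive. Any diagonal pivoting rule may be used, and we suppress the permutation. The next lemma is standard; a breakdown in a shifted matrix is exploited in the same way by Moré and Sorensen [MS83].

**Lemma 4.1.** *Either the factorization is completed and $\lambda_{\min}(H)>\sigma$, or it provides a unit vector $d$ with $d^TBd\le0$ and $q^Td\le0$.*

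**Proof.** The factorization is completed exactly when $B$ is positive definite. Otherwise, $B$ has a leading principal submatrix

$$\begin{pmatrix}B_{11}&b\\ b^T&b_{22}\end{pmatrix},$$

where $B_{11}$ is positive definite (or empty) and already factorized, and $b_{22}-b^TB_{11}^{-1}b\le0$. The vector $v=(-b^TB_{11}^{-1},1,0,\dots,0)^T$ satisfies $v^TBv=b_{22}-b^TB_{11}^{-1}b$. Take $d=\pm v/\|v\|$ with the appropriate sign. ∎

No bound on $\|B_{11}^{-1}\|$ will be needed. For this reason the constants below do not depend on $n$.

## 5. Computation of the Search Direction

If $B$ is positive definite and $\|g\|\le\epsilon$, the method stops. Otherwise, given a step bound $\delta\in(0,\rho]$, the trial step is

$$p(\delta)=\begin{cases}\min\{1,\delta/\|s\|\}\,s,\ \text{ where } Bs=-q,&\text{if $B$ is positive definite;}\\ \delta d&\text{otherwise.}\end{cases} \tag{5.1}$$

In the first case $\|g\|>\epsilon$, so (3.2) gives $s\ne0$.

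For the analysis, let $h\in(0,\rho]$ be any number such that

$$\|\nabla^2f(y')-\nabla^2f(y)\|\le\sigma/2\quad\text{whenever}\quad\|y-a\|\le R,\ \ \|y'-y\|\le h. \tag{5.2}$$

Such a number exists because the Hessian is uniformly continuous on compact sets. The first lemma shows that both kinds of step reduce $F$.

**Lemma 5.1.** *If $p=p(\delta)$ and $\|p\|\le h$, then*

$$F(y+p)\le F(y)-\tfrac14\sigma\|p\|^2. \tag{5.3}$$

**Proof.** We have $q^Tp+\frac12p^TBp\le0$. For $p=\delta d$ this follows from Lemma 4.1. For $p=ts$ with $0<t\le1$, the expression equals $-t(1-t/2)s^TBs$. Taylor's theorem, (3.2) and (5.2) now give

$$F(y+p)-F(y)\le q^Tp+\tfrac12p^TBp-\tfrac12\sigma\|p\|^2+\tfrac14\sigma\|p\|^2\le-\tfrac14\sigma\|p\|^2 .\qquad∎$$

A very short step may give little decrease, but it makes the gradient small.

**Lemma 5.2.** *If $B$ is positive definite and $\|s\|\le h$, then $\|\nabla f(y+s)\|\le\epsilon$.*

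**Proof.** We have $g+Hs=g-q+\sigma s$. By (5.2), this vector differs from $\nabla f(y+s)$ by at most $\sigma\|s\|/2$. Since $\|s\|\le R$, it follows that $\|\nabla f(y+s)\|\le\epsilon/2+\frac32\sigma R<\epsilon$. ∎

## 6. Computation of the Iterates

The steplength is found by backtracking until (5.3) holds. The work done with one value of $R$ is called a *pass*. If a pass leaves the ball of radius $R$ about $a$, the radius is doubled and a new pass starts from $a$.

```
Given a in S, ε > 0 and ρ > 0;   R ← ρ;
loop
    σ ← ε/(4R);   y ← a;   δ ← ρ;
    while ‖y − a‖ ≤ R do
        Evaluate g and H at y, and factorize B = H − σI;
        if (B is positive definite and ‖g‖ ≤ ε) then return y;
        p ← p(δ);
        while (5.3) fails do
            δ ← ‖p‖/2;   p ← p(δ);
        end while
        y ← y + p;   δ ← min{2δ, ρ};
    end while
    R ← 2R;
end loop
```

**Algorithm 6.1.** *A modified Newton method with a negative shift*

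Two lemmas bound the cost of a pass and the number of passes.

**Lemma 6.1.** *A pass ends after at most $70(\Delta+\sigma R^2)/(\sigma h^2)$ evaluations.*

**Proof.** Put $Q=(\Delta+\sigma R^2)/(\sigma h^2)$, so that $Q\ge(\rho/h)^2\ge1$. By Lemma 5.1, a rejected step is longer than $h$. Hence $\delta>h/2$ throughout the pass, and every linesearch is finite.

Call an accepted step *short* if its length is at most $h/2$, and *long* otherwise. A short step is shorter than $\delta$, so it equals $s$. By Lemma 5.2, either the pass then ends, or the next step has the form $\delta d$ and is long. Thus no two consecutive steps are short.

A long step reduces $F$ by at least $\sigma h^2/16$, and no accepted step increases $F$. Moreover, $F(a)-F(y)\le\Delta+\sigma R^2$ when $\|y-a\|\le R$. Therefore at most $16Q$ long steps end in the ball. Counting the short steps and a possible final step out of the ball, at most $32Q+2$ steps are accepted.

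A rejection at least halves $\delta$, and an acceptance at most doubles it. Hence rejections exceed acceptances by at most $\log_2(2\rho/h)\le(\rho/h)^2\le Q$. The number of evaluations is at most $1+2(32Q+2)+Q\le70Q$. ∎

**Lemma 6.2.** *A pass with $R\ge2D$ and $9\sigma D^2<\tau$ returns a point.*

**Proof.** Every accepted point satisfies $F(y)\le F(a)\le f(x_0)$. Suppose that some accepted point has $\|y-x_0\|\ge D$, and consider the first one. Steps have length at most $\rho\le D$, so $\|y-x_0\|\le2D$ and $\|y-a\|\le3D$. Then (2.1) gives $F(y)\ge f(x_0)+\tau-9\sigma D^2>f(x_0)$, a contradiction.

Consequently $\|y-a\|<2D\le R$ throughout the pass. The pass is finite by Lemma 6.1, so it must return a point. ∎

## 7. Global Convergence Properties

The preceding lemmas yield the main result.

**Theorem 7.1.** *Let A1 and A2 hold, and let $a\in S$.*

(a) *For every $\epsilon>0$, Algorithm 6.1 terminates at a point $x$ where $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)$ is positive definite.*

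(b) *If $\epsilon\le\tau/(2D)$, then*

$$\lambda_{\min}(\nabla^2f(x))>\frac{\epsilon}{16D},\qquad f(x)<f(a)+\epsilon D,\qquad\|x-x_0\|<5D .$$

(c) *Let $\epsilon\le\tau/(2D)$. Let $h\in(0,\rho]$ be such that $\|\nabla^2f(y)-\nabla^2f(y')\|\le\epsilon/(32D)$ for all $y,y'$ in the ball of radius $6D$ about $x_0$ with $\|y-y'\|\le h$. Then the numbers of evaluations and factorizations are each at most*

$$2240\,\frac{D(\Delta+\epsilon D)}{\epsilon h^2}.$$

*In particular, if the Hessian is $(L,\nu)$-Hölder on that ball, they are at most*

$$2240\,(\Delta+\epsilon D)\,\frac D\epsilon\,\max\Big\{\rho^{-2},\Big(\frac{32LD}{\epsilon}\Big)^{2/\nu}\Big\}. \tag{7.1}$$

**Proof.** Each pass is finite, and successive passes double $R$ and halve $\sigma$. Unless a point is returned earlier, the conditions of Lemma 6.2 are eventually met. The returned point has $\lambda_{\min}(\nabla^2f(x))>\sigma$, which proves (a).

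If $\epsilon\le\tau/(2D)$ and $R\ge2D$, then $9\sigma D^2\le9\epsilon D/8<\tau$. The first radius is $\rho\le D$, so every pass performed has $R<4D$ and $\sigma>\epsilon/(16D)$. The returned point satisfies $\|x-a\|\le R$ and $F(x)\le f(a)$. Hence $f(x)\le f(a)+\sigma R^2=f(a)+\epsilon R/4$, and (b) follows.

The number $h$ in (c) satisfies (5.2) in every pass. The radii sum to less than $8D$, and their squares to less than $32D^2$. By Lemma 6.1, the number of evaluations is at most

$$\frac{70}{h^2}\sum_{\text{passes}}\Big(\frac{4\Delta R}{\epsilon}+R^2\Big)\le\frac{70}{h^2}\Big(\frac{32\Delta D}{\epsilon}+32D^2\Big).$$

There is at most one factorization per evaluation. To obtain (7.1), take $h=\min\{\rho,(\epsilon/(32LD))^{1/\nu}\}$. ∎

Part (a) is a backward-error statement. The computed point satisfies the second-order *sufficient* conditions exactly for the function $y\mapsto f(y)-\nabla f(x)^Ty$, which differs from $f$ by a linear term of norm at most $\epsilon$.

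To generate a sequence, choose $\epsilon_1>0$ and put $a_0=x_0$. For $k\ge1$, let $x_k$ be the result of Algorithm 6.1 with anchor $a_{k-1}$ and tolerance $\epsilon_k$. Stop if $\nabla f(x_k)=0$. Otherwise set

$$\epsilon_{k+1}=\tfrac12\|\nabla f(x_k)\|,\qquad a_k=\begin{cases}x_k&\text{if }x_k\in S,\\a_{k-1}&\text{otherwise.}\end{cases} \tag{7.2}$$

The next theorem is the counterpart of [FGM89, Theorem 7.1].

**Theorem 7.2.** *Let A1 and A2 hold. Then $\nabla^2f(x_k)$ is positive definite for every $k\ge1$. A finite sequence ends at a strict local minimizer. An infinite sequence is bounded, satisfies $\nabla f(x_k)\to0$, and has*

$$\lambda_{\min}(\nabla^2f(x_k))>\frac{\|\nabla f(x_k)\|}{16D}$$

*for all large $k$. Each of its limit points $\bar x$ lies in $S$, satisfies*

$$\nabla f(\bar x)=0\quad\text{and}\quad\lambda_{\min}(\nabla^2f(\bar x))\ge0,$$

*and belongs to the closure of the set where the Hessian is positive definite.*

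**Proof.** All anchors lie in $S$, so Theorem 7.1(a) applies for each $k$ and gives the first two assertions. Since $\|\nabla f(x_k)\|\le\epsilon_k$, we have $\epsilon_{k+1}\le\epsilon_k/2$. Thus Theorem 7.1(b) applies for all large $k$. It gives boundedness, the eigenvalue inequality, and $f(x_k)<f(x_0)+\epsilon_kD$. The remaining assertions follow by continuity. ∎

**Corollary 7.1.** *Suppose that each stationary point in $S$ that is not a local minimizer has a neighbourhood in which the Hessian is nowhere positive definite. Then every limit point is a local minimizer.* ∎

The hypothesis holds if the Hessian has a negative eigenvalue at each such point. It also holds for all the functions of Example 3.3.

The shift does not impair the local rate of Newton's method.

**Corollary 7.2.** *If a limit point $\bar x$ has a nonsingular Hessian and $f(\bar x)<f(x_0)$, then $x_k\to\bar x$ Q-superlinearly, and eventually each call of Algorithm 6.1 takes one step. The rate is Q-quadratic if the Hessian is Lipschitz continuous near $\bar x$.*

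**Proof.** The Hessian at $\bar x$ is positive definite. Let $x_k$ be close to $\bar x$, so that $a_k=x_k$. The next call begins with $q=g$ and $\sigma=\|g\|/(8\rho)$. Hence $B$ is uniformly positive definite, $\|s\|=O(\|g\|)$, and $\|s\|\le\rho$. Since

$$F(x_k+s)-F(x_k)=-\tfrac12s^TBs-\tfrac12\sigma\|s\|^2+o(\|s\|^2),$$

the step $s$ is accepted. At $x_k+s$ the shifted Hessian is positive definite and the gradient is $\sigma s+o(\|s\|)=o(\|g\|)$, so this point is returned. Finally,

$$x_{k+1}-\bar x=B^{-1}\big(H(x_k-\bar x)-g-\sigma(x_k-\bar x)\big).$$

This is $o(\|x_k-\bar x\|)$, and is $O(\|x_k-\bar x\|^2)$ in the Lipschitz case. Induction completes the proof. ∎

## 8. Worst-Case Test Problems

### 8.1. The problem class

Let $\mathcal F$ consist of the functions, in any dimension and with $x_0=0$, whose Hessian is $(L,\nu)$-Hölder everywhere and which satisfy

$$f(x)\ge f(0)-\Delta\ \text{ for all }x,\qquad f(x)\ge f(0)+\Delta\ \text{ for }\|x\|\ge D .$$

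We consider parameters with

$$\epsilon D\le c\,\Delta\quad\text{and}\quad\Delta\le c\,LD^{2+\nu}, \tag{8.1}$$

where $c\le\frac12$ is a small absolute constant. For $f\in\mathcal F$ we have $\tau\ge\Delta$. With $\rho=D$, the bound (7.1) is then at most a multiple, depending only on $\nu$, of

$$T=\Delta L^{2/\nu}(D/\epsilon)^{1+2/\nu}.$$

In this section, a *method* is any measurable rule that chooses each evaluation point from a random seed and the values and derivatives observed so far. Its output counts as an evaluation point.

Examples showing that the term $\beta^{-3}$ is sharp for (1.1) are given in [CGT12]. Their iterates are unbounded as $\beta\to0$, so they do not settle the question for $\mathcal F$.

Our construction uses chains of hidden directions, following Carmon *et al.* [CDHS20]. Chains that force negative curvature appear in Arjevani *et al.* [ACD+20], and hidden descent paths in a bounded region go back to Vavasis [Vav93]. The additional task here is to place many chains in one ball without creating approximate second-order points between them.

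### 8.2. The construction

Fix infinitely differentiable functions with the following properties.

- $\phi,\psi:\Re\to[0,2]$ are even, at least $1$ for $|t|\ge1$, and constant for $|t|\ge2$. On $[-1,1]$ we have $\phi(t)=t^2$ and $\psi''\ge0$. On $[-\frac12,\frac12]$ we have $\psi=0$.
- $\Gamma$ is zero for $t\le\frac12$ and one for $t\ge1$, with $0\le\Gamma'\le3$.
- $b$ is one for $t\le\frac14$ and zero for $t\ge\frac12$, with $b'<0$ in between. Just below $\frac12$ it equals $\exp(-1/(\frac12-t))$, so that $b''/|b'|\to\infty$ as $t\uparrow\frac12$.
- $W$ is nondecreasing, zero for $t\le3$, and equal to $t$ for $t\ge4$.
- $\pi(u)=\theta(\|u\|)u/\|u\|$, where $\theta(t)=t$ for $t\le4$, $0\le\theta'\le1$, and $\theta$ is constant for $t\ge5$. Thus $\pi$ is nonexpansive, $\|\pi(u)\|\le5$, and $\pi(u)=u$ for $\|u\|\le4$.

Let $K$ and $\ell$ be positive integers, and put $m=8\ell$. The variable has three blocks, $x=(u^0,u^1,z)$, and $u^{[k]}$ denotes $u^{k\bmod2}$.

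The function depends on an orthonormal family of *hidden vectors*. For $1\le k\le K$, the vector $e_k$ lies in the block of $u^{[k]}$. For $0\le k<K$ and $1\le i\le m$, the vector $v_{ki}$ lies in the block of $z$. We set $e_0=0$.

Let $A\ge56$ and $\Lambda\ge1$ be absolute constants, to be fixed in the appendix. For $0\le k<K$, define

$$\xi_{ki}=\Lambda\sqrt m\,v_{ki}^T\pi(z),\qquad P_k=\frac1m\sum_{i=1}^m\psi(\xi_{k,i-1})\,\phi(\xi_{ki}),$$

where $\psi(\xi_{k0})$ is read as $1$, and

$$r_k=kA+e_k^T\pi(u^{[k]})+P_k+\Gamma(P_k)\,e_{k+1}^T\pi(u^{[k+1]}).$$

Put $b_0=1$ and $V_0=r_0$. For $1\le k<K$, put

$$b_k=b(\|u^{[k]}-e_k\|),\qquad V_k=b_kr_k+(1-b_k)V_{k-1}.$$

The test function is

$$G(x)=\tfrac12\|u^0\|^2+\tfrac12\|u^1\|^2+K\big(W(\|u^0\|)+W(\|u^1\|)+W(\|z\|)\big)-V_{K-1}.$$

Informally, placing $u^{[k]}$ near $e_k$ switches on the chain $P_k$ and switches off all earlier chains. The chain supplies negative curvature until it is completed. The vector $e_{k+1}$ is revealed only after a fixed fraction of the chain has been traversed.

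The next two lemmas are proved in the appendix.

**Lemma 8.1.** *We have $G(0)=0$, $G\ge-AK$ everywhere, and $G(x)\ge2AK$ for $\|x\|\ge6A$. The Hessian of $G$ is $(C(K+m^{\nu/2}),\nu)$-Hölder, where $C$ depends only on $A$ and $\Lambda$.*

**Lemma 8.2.** *There are absolute constants $A$, $\Lambda$ and $K_0\ge4$ with the following property. If $m\ge K\ge K_0$ and*

$$\|\nabla G(x)\|\le\tfrac1{20},\qquad\lambda_{\min}(\nabla^2G(x))\ge-\tfrac1{20}, \tag{8.2}$$

*then $\|u^{[K]}-e_K\|<\frac12$.*

### 8.3. The lower bound

Give each hidden vector its own set of $n_0$ coordinates, and let its entries there be independent and equal to $\pm n_0^{-1/2}$ with equal probability. The hidden vectors are then orthonormal and independent, and $n=n_0K(m+1)$.

**Lemma 8.3.** *Let $m\ge K\ge K_0$, and let $n_0$ be sufficiently large in terms of $K$ and $m$. For any method, with probability at least $\frac12$, none of the first $K\ell$ evaluation points satisfies (8.2).*

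**Proof.** Assign *level* $k\ell$ to $e_k$ and level $k\ell+i$ to $v_{ki}$. Say that $x$ *misses* a hidden vector if the inner product of that vector with $(\pi(u^0),\pi(u^1),\pi(z))$ is less than $1/(2\Lambda\sqrt m)$ in magnitude. If $x$ misses $e_k$, then

$$\|u^{[k]}-e_k\|\ge\tfrac12, \tag{8.3}$$

since otherwise $\pi(u^{[k]})=u^{[k]}$ and $e_k^Tu^{[k]}>\frac12$.

For an integer $t\ge1$, form $G_t$ from $G$ by replacing the following quantities by zero:

- $b_k$, if $k\ell>t$;
- the $i$-th summand of $P_k$, if $k\ell+i>t$;
- the last term of $r_k$, if $(k+1)\ell>t$.

Then $G_t$ depends only on hidden vectors of level at most $t$.

Suppose that $x$ misses all vectors of level at least $t$. By (8.3), $b_k(x)=0$ when $k\ell\ge t$, so only indices with $k\ell<t$ contribute to $G(x)$ or $G_t(x)$. Fix such an index. If $k\ell+i>t$, then $i\ge2$ and $x$ misses $v_{k,i-1}$, so the $i$-th summand of $P_k$ vanishes. If $(k+1)\ell>t$, this applies to every $i\ge\ell$. In that case $P_k\le4\ell/m=\frac12$ and $\Gamma(P_k)=0$. Hence $G(x)=G_t(x)$. Missing is an open condition, so $G$ and $G_t$ agree near $x$.

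Now run the method with its $t$-th evaluation answered by $G_t$. The $t$-th point of this run is independent of the vectors of level at least $t$. By Hoeffding's inequality, it fails to miss a given one of them with probability at most $2\exp(-n_0/(200\Lambda^2m))$.

There are at most $K^2\ell(m+1)$ pairs consisting of a time $t\le K\ell$ and a hidden vector. For large $n_0$, no failure occurs with probability at least $\frac12$. In that event, induction on $t$ shows that the run coincides with the run on $G$ for $K\ell$ evaluations. All these points miss $e_K$, and the result follows from (8.3) and Lemma 8.2. ∎

**Theorem 8.1.** *There is an absolute constant $c>0$, and for each $\nu\in(0,1]$ a constant $c_\nu>0$, such that the following holds under (8.1). For every method there is an $f\in\mathcal F$ for which, with probability at least $\frac12$, none of the first $c_\nu T$ evaluation points satisfies*

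$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon/D. \tag{8.4}$$

**Proof.** Let

$$\gamma=\frac D{6A},\qquad K=\Big\lfloor\frac{\Delta}{20\epsilon\gamma A}\Big\rfloor=\Big\lfloor\frac{3\Delta}{10\epsilon D}\Big\rfloor,\qquad f(x)=20\epsilon\gamma\,G(x/\gamma).$$

For small $c$ we have $K\ge K_0$. By Lemma 8.1, $f(0)=0$, $f\ge-\Delta$, and $f(x)\ge40\epsilon\gamma AK\ge\Delta$ for $\|x\|\ge D$. The Hölder constant of $\nabla^2f$ is at most $C_*\epsilon D^{-1-\nu}(K+m^{\nu/2})$, with $C_*$ absolute.

Put $M=LD^{1+\nu}/(2C_*\epsilon)$ and $\ell=\lfloor M^{2/\nu}/8\rfloor$. If $c\le1/(2C_*)$, then (8.1) gives $K\le M$. Also $m^{\nu/2}\le M$, so $f\in\mathcal F$. Since $M^{2/\nu}\ge K^2\ge16$, we have $m\ge M^{2/\nu}/2\ge K$.

If $x$ satisfies (8.4), then $x/\gamma$ satisfies (8.2). By Lemma 8.3 and averaging, there is a fixed choice of hidden vectors for which, with probability at least $\frac12$, this does not occur in the first $K\ell$ evaluations. Finally,

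$$K\ell\ge\frac{3\Delta}{20\epsilon D}\cdot\frac{M^{2/\nu}}{16}=c_\nu T .\qquad∎$$

Thus, on $\mathcal F$, a least eigenvalue above $+\epsilon/(16D)$ costs the same order of work as one above $-\epsilon/D$. For a Lipschitz-continuous Hessian, the dependence on the tolerance $\beta$ is as follows.

**Corollary 8.1.** *Let $\nu=1$ and $0\le\beta\le\sqrt{L\epsilon}$, and let (8.1) hold with $\epsilon+\beta D$ in place of $\epsilon$. Up to absolute constant factors, the number of evaluations needed to achieve (1.1) with probability at least $\frac23$ on every $f\in\mathcal F$ is*

$$\frac{\Delta L^2}{(\beta+\epsilon/D)^3}.$$

**Proof.** For the lower bound, apply Theorem 8.1 with tolerance $\epsilon+\beta D$. If $\beta\le\epsilon/D$, the upper bound follows from (7.1). Otherwise use the cubic regularization method of [NP06, Theorem 1]. It finds a point with $\|\nabla f\|\le\beta^2/L\le\epsilon$ and $\lambda_{\min}(\nabla^2f)\ge-\beta$ in $O(1+\Delta L^2/\beta^3)$ evaluations. The hypotheses imply $\Delta L^2/\beta^3\ge1$. ∎

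## 9. Discussion

In [FGM89], compactness of the level set supplies limit points and uniform constants. Here it also confines the iterates when a small convex quadratic is subtracted from the objective. The resulting method ends with a complete Cholesky factorization, which certifies that the Hessian is positive definite. For a Lipschitz-continuous Hessian, Corollary 8.1 shows that the usual cost $\beta^{-3}$ stops growing once $\beta$ falls to $\epsilon/D$.

The results have limits. The dimension of the test problems grows as $\epsilon$ decreases, so a smaller exponent may be possible for fixed $n$. Convergence of the whole sequence is proved only under the hypotheses of Corollary 7.2. Theorem 7.2 does not exclude every saddle point: an inflection such as that of $t^3$ is a limit of points of positive curvature.

No numerical experiments are reported. In practice, a step along $d$ alone may be slow when the gradient is large. After such a step has been accepted, $y+p$ may be replaced by any point within distance $\rho$ of $y$ that has a smaller value of $F$. The descent direction of [FGM89] could be used to look for one. The proofs are unchanged, apart from the count of the extra evaluations.

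## A. Appendix: Properties of the Test Problems

Write $V=V_{K-1}$, $\kappa_k=\prod_{j>k}(1-b_j)$ and $w_k=b_k\kappa_k$, where indices run from $0$ to $K-1$. Then

$$V=\sum_kw_kr_k,\qquad w_k\ge0,\qquad\sum_kw_k=1,$$

and the weights do not depend on $z$. Since $0\le P_k\le4$, we have $|r_k-kA|\le14$. Each $V_{k-1}$ is a convex combination of $r_0,\dots,r_{k-1}$, so

$$r_k-V_{k-1}\ge A-28\ge A/2. \tag{A.1}$$

Distinct vectors $e_k$ with $k\ge1$ are at distance $\sqrt2$. Hence the functions $b_k$, $k\ge1$, belonging to the same block have disjoint closed supports.

As a function of $\xi\in\Re^m$, the sum $\sum_i\psi(\xi_{i-1})\phi(\xi_i)$ has gradient of norm $O(\sqrt m)$. Its second and third derivatives have norm $O(1)$, because each summand involves two variables and each variable occurs in at most two summands. The first three derivatives of $\pi$, $b(\|\cdot\|)$ and $W(\|\cdot\|)$ are bounded independently of the dimension. The chain rule gives

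$$\|\nabla P_k\|=O(\Lambda),\qquad\|\nabla^2P_k\|=O(\Lambda^2),\qquad\|\nabla^3P_k\|=O(\Lambda^3\sqrt m), \tag{A.2}$$

with absolute implied constants.

**Proof of Lemma 8.1.** At the origin, $b_k=0$ for $k\ge1$ and $r_0=0$, so $G(0)=0$. Since $V\le AK$, we have $G\ge-AK$. If $\|x\|\ge6A$, some block has norm at least $3A$, and so $G(x)\ge3AK-AK$.

Near any point, at most three weights are not identically zero, and their first three derivatives are bounded. Let $G^\flat=\sum_kw_k(r_k-kA)$, and let constants depend on $A$ and $\Lambda$. By (A.2), $\|\nabla^2G^\flat\|=O(1)$ and $\|\nabla^3G^\flat\|=O(\sqrt m)$. The second and third derivatives of $G+G^\flat$ are $O(K)$. Over a distance $t$, the Hessian of $G$ therefore changes by

$$O\big(K\min\{1,t\}+\min\{1,\sqrt m\,t\}\big)=O\big((K+m^{\nu/2})\,t^\nu\big).\qquad∎$$

**Proof of Lemma 8.2.** Choose $\eta\in(0,\frac1{50}]$ so that $b''\ge60|b'|$ wherever $b\le\eta$. Then choose $A\ge56$ so that $|b'|>12/A$ wherever $\eta\le b\le1-\eta$. Below, $C$ denotes absolute constants that do not depend on $\Lambda$. The constant $\Lambda$ is fixed in Step 4, and $K_0$ is chosen last. Let $x$ satisfy (8.2).

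*Step 1: the three blocks are bounded.* Let $u$ be $u^0$ or $u^1$. Every $r_j$ satisfies $\|\nabla_ur_j\|\le1$. If $\|u\|>\frac32$, the weights are locally independent of $u$. The derivative of $G$ along $u/\|u\|$ is then at least $\|u\|-1>\frac12$, contradicting (8.2). Hence $\|u\|\le\frac32$. Near $x$, the term $W(\|u\|)$ vanishes and every $r_j$ is affine in $u$.

By (A.2), $\|\nabla_zV\|\le C\Lambda$, so (8.2) gives $KW'(\|z\|)\le C\Lambda$. If $K_0$ is large in terms of $\Lambda$, this forces $\|z\|<4$, and $\pi(z)=z$ near $x$. The formula for the Hessian of a radial function also gives

$$K\,v^T\nabla_z^2\big[W(\|z\|)\big]v\le C\Lambda+CK(v^Tz)^2 \tag{A.3}$$

for every unit vector $v$ in the block of $z$.

*Step 2: the transition regions.* Call $j\ge1$ *active* if $b_j(x)>0$. Each of the blocks $u^0$ and $u^1$ has at most one active index. Let $j$ be active, and write $u=u^{[j]}=e_j+t_j\zeta_j$, where $t_j\ge0$ and $\|\zeta_j\|=1$.

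As a function of $u$ alone, $V$ is locally an affine function plus $b(\|u-e_j\|)\,\alpha_j$, where

$$\alpha_j=\kappa_j(r_j-V_{j-1})$$

is nonnegative and affine, with gradient of norm at most $2$. Hence

$$\nabla_uG=u-\sum_iw_i\nabla_ur_i+\Phi_j\zeta_j,\qquad\text{where }\ \Phi_j=|b'(t_j)|\,\alpha_j. \tag{A.4}$$

In a block without an active index, the last term is absent. From (8.2) and Step 1 we obtain $\Phi_j\le3$.

We claim that

$$\text{if }\kappa_j\ge\tfrac12,\text{ then either }b_j>1-\eta,\text{ or else }b_j<\eta\text{ and }\Phi_j\le\tfrac1{20}. \tag{A.5}$$

Indeed, (A.1) gives $\alpha_j\ge A/4$, so $|b'(t_j)|\le12/A<\frac14$. By the choice of $A$, we have $b_j\notin[\eta,1-\eta]$. If $b_j<\eta$, the second derivative along $\zeta_j$ satisfies

$$-\tfrac1{20}\le\zeta_j^T\nabla_u^2G\,\zeta_j\le1-b''(t_j)\alpha_j+4|b'(t_j)|.$$

Thus $60\Phi_j\le b''(t_j)\alpha_j\le3$, which proves (A.5).

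*Step 3: one index dominates.* Let $k\ge0$ be the largest index with $b_k(x)>\eta$. At most two larger indices are active, so $\kappa_j\ge(1-\eta)^2\ge\frac12$ for all $j\ge k$. By (A.5), or because $b_0=1$, we have $b_k>1-\eta$. Therefore $w_k\ge1-3\eta$, and in either block

$$\Big\|\sum_iw_i\nabla_ur_i-\nabla_ur_k\Big\|\le6\eta. \tag{A.6}$$

Suppose that $k\ge1$. In the block of $u^{[k]}$ we have $\nabla_ur_k=e_k$. Then (A.4) and (A.6) give $t_k+\Phi_k\le\frac1{20}+6\eta<\frac14$, so $b_k=1$. In particular, $\kappa_j=0$ and $\Phi_j=0$ for every active $j<k$.

Consequently, whether or not $k=0$, an active index $j$ in the block of $u^{[k+1]}$ has $\Phi_j\le\frac1{20}$. In that block $\nabla_ur_k=\Gamma(P_k)e_{k+1}$, and (A.4) and (A.6) give

$$\|u^{[k+1]}-\Gamma(P_k)e_{k+1}\|\le\tfrac1{10}+6\eta<\tfrac14. \tag{A.7}$$

*Step 4: the chain of the dominant index has $P_k\ge1$.* Suppose that $P_k<1$. Then some $|\xi_{ki}|$ is less than $1$. Take the first such $i$, so that $\psi(\xi_{k,i-1})\ge1$. Let dots denote derivatives along $v=v_{ki}$. Then

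$$\ddot P_k=\Lambda^2\big(2\psi(\xi_{k,i-1})+\psi''(\xi_{ki})\phi(\xi_{k,i+1})\big)\ge2\Lambda^2,\qquad|\dot P_k|\le C\Lambda/\sqrt m,$$

where the term containing $\psi''$ is absent if $i=m$.

Put $\omega=e_{k+1}^Tu^{[k+1]}$. By (A.7), $-\frac14\le\omega\le\frac54$, so $1+\omega\Gamma'(P_k)\ge\frac14$. For $m\ge K_0$ and $K_0$ large, it follows that

$$\ddot r_k=\big(1+\omega\Gamma'(P_k)\big)\ddot P_k+\omega\Gamma''(P_k)\dot P_k^2\ge\frac{\Lambda^2}2-\frac{C\Lambda^2}m\ge\frac{\Lambda^2}4 .$$

Neither the weights nor any other $r_j$ varies along $v$ near $x$. Also $w_k\ge\frac12$ and $(v^Tz)^2<1/m\le1/K$. Using (A.3), we find

$$v^T\nabla_z^2G\,v\le-\Lambda^2/8+C\Lambda .$$

Fix $\Lambda$ so that the right-hand side is less than $-1$. This contradicts (8.2), and hence $P_k\ge1$.

Now (A.7) reads $\|u^{[k+1]}-e_{k+1}\|<\frac14$. If $k+1<K$, then $b_{k+1}=1$, contrary to the choice of $k$. Therefore $k+1=K$. ∎
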